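\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{condition}[proposition]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Rough irreversible drifts and the graph limit of Langevin samplers in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A divergence-free drift tangent to the level sets of a potential $U$ preserves the Gibbs measure at all temperatures. It cannot lower the asymptotic variance of a Langevin sampler below that of a diffusion on the graph of level sets. In dimension $d\geq3$, Rey-Bellet and Spiliopoulos obtained this value as the strong-drift limit by assuming unique ergodicity or by adding noise. We show that it is the strong-drift limit for the explicit drift $S(U(x))\nabla U(x)$, where $S$ is a Weierstrass series of antisymmetric matrices depending only on $d\geq 2$. This holds for every smooth potential with a null critical set, on the torus or, under a confinement condition, on $\R^d$. The semigroups converge in operator norm. For $d\geq3$ the regularity threshold is exact: a series in our family works for all these potentials if and only if it is not in $H^1_{\rm loc}$. For $d=3$, no tangent drift in $H^1_{\rm loc}$ works once $U$ has a non-degenerate minimum. When $U$ is also convex with a single minimum, the limiting spectral gap is at least $\inf\Delta U/d$, the analogue of the optimal rate of linear drifts for Gaussians. For uniformly convex potentials with bounded Hessian, at unit temperature and with $d\geq3$, half of this rate is reached with a drift whose strength is polynomial in the dimension and the condition number.
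\end{abstract}

\maketitle

\section{Introduction}

Many computations in statistics and statistical mechanics reduce to an average $\int_E f\,d\pi$ against a Gibbs measure
\[
\pi(dx)=Z^{-1}e^{-U(x)/\beta}dx
\]
whose normalization $Z$ is unknown. Such an average is estimated by the time average of $f$ along a Markov process that preserves $\pi$. We consider the irreversible Langevin diffusions
\begin{equation}\label{Eq:SDE}
dX^\delta_t=\left[-\nabla U(X^\delta_t)+\delta\, C(X^\delta_t)\right]dt+\sqrt{2\beta}\,dW_t,
\qquad \dv C=0,\quad C\cdot\nabla U=0 .
\end{equation}
The two constraints say exactly that $C$ preserves the Gibbs measures at all temperatures. Such a drift can only increase the spectral gap \cite{HMS05} and decrease the asymptotic variance of time averages \cite{HNW,RS1}. It is natural to ask how large the gain can be, and which drift achieves it.

Rey-Bellet and Spiliopoulos \cite{RS2} studied the limit $\delta\to\infty$ by means of the averaging principle of \cite{FWeber,FW}. The limiting variance that they found belongs to a diffusion on the graph $\Gamma$ whose points are the connected components of the level sets of $U$. In dimension $d\geq3$ their theorem requires either an additional fast noise along the level sets, or that the flow of $C$ have a unique invariant measure on each component. The first option changes the sampler. The second is impossible in odd dimension. Indeed, the level sets near a non-degenerate minimum are even-dimensional spheres, so $C$ has a zero on each of them, and a Dirac mass is invariant along with the microcanonical measure. In even dimension the second option requires a minimal flow on a sphere. For the usual choice $C=S\nabla U$, with $S$ a constant antisymmetric matrix, the conclusion itself can fail: on $\R^d$ with $d$ odd, the flow conserves $v\cdot x$ for $v\in\ker S$.

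The purpose of this paper is to give one formula for $C$ that produces the graph limit with neither ergodicity nor added noise. Let $J_1,\dots,J_N$, $N=d(d-1)/2$, be the matrices $e_ie_j^T-e_je_i^T$, $i<j$. We let the antisymmetric matrix depend on the energy:
\begin{equation}\label{Eq:Drift}
C(x)=S(U(x))\nabla U(x),\qquad
S(z)=\sum_{n=0}^\infty a_n\sum_{k=1}^N\cos\big(2^n(N+k)z\big)J_k ,
\end{equation}
where $a_n\geq0$ and $\sum a_n\leq1$. Assume that $U$ is smooth, has a null critical set and, on $\R^d$, is confining in the sense of Condition \ref{C:U}. We prove that if
\begin{equation}\label{Eq:Threshold}
\sum_n4^na_n^2=\infty,
\end{equation}
then the variances, the semigroup and the spectral gap converge to those of the graph diffusion. For example, $a_n=2^{-n-1}$ is allowed and gives a log-Lipschitz drift. No drift in \eqref{Eq:SDE} has a smaller variance than the graph diffusion. Thus a curve $S$ chosen once for each dimension is asymptotically optimal in this class for all such potentials, all temperatures and all observables.

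For $d\geq3$ condition \eqref{Eq:Threshold} is also necessary, already for the standard Gaussian. In dimension three, if $U$ has a non-degenerate minimum, the graph limit fails for every drift in \eqref{Eq:SDE} with a locally square integrable derivative.

The mechanism is different from ergodicity. For the standard Gaussian in $d\geq3$, the flow of \eqref{Eq:Drift} is linear on each level set and is ergodic on none of them. However, the extra conserved quantities vary so irregularly from one level to the next that they cannot be assembled into a function of finite Dirichlet energy. Only conserved quantities of finite energy survive in the limit.

For convex $U$ with a single minimum we show that the gap of the graph diffusion is at least $\inf\Delta U/d$. In other words, the smallest eigenvalue of the Hessian in the classical bound is replaced by the mean eigenvalue. For Gaussian targets the mean eigenvalue is the optimal rate among linear drifts, and the optimal matrix is computed from the covariance \cite{HMS93,LNP}. Zhu, Marzouk, Spiliopoulos and Zhang \cite{ZMSZ} recently extended this rate to small perturbations of Gaussians, using the Fisher information matrix. Our bound needs no closeness to a Gaussian, and $S$ uses no information about the target. For uniformly convex $U$ with bounded Hessian, $d\geq3$ and $\beta=1$, we also prove a version at finite $\delta$ with constants polynomial in the dimension and the condition number.

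The role of $H^1$ first integrals and eigenfunctions of $C\cdot\nabla$ in strong-drift limits is well established. See \cite{BHN,CKRZ,FHPS}, the weighted version in \cite{FLLX}, and \cite{DLP,HNW} for the variance. Our contribution is a drift for which these functions can be determined for every potential as above. Sznitman and Widmayer \cite{SW} give a smooth non-ergodic flow on the flat three-torus with no non-constant $H^1$ first integral. Wei \cite{Wei} showed that Weierstrass shear flows enhance dissipation; see also \cite{CCW}. Those works suggest the use of lacunary series. The notion of roughness used below is close in spirit to the one of Hairer and Pillai \cite{HP}.

All our results concern continuous time, and we make no claim about the cost of discretization. Optimality always refers to the class \eqref{Eq:SDE}. Drifts that cross the level sets, built for one given Gibbs measure, can do better \cite{FLLX}.

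Section \ref{S:Main} contains the assumptions and the main results. In Section \ref{S:Averaging} we determine the conserved quantities of the fast motion, and in Section \ref{S:Limit} we pass to the limit. Section \ref{S:Smooth} shows that more regular drifts fail. Sections \ref{S:Convex} and \ref{S:Finite} treat convex potentials, and Section \ref{S:Examples} gives two examples.

\section{Setting and main results}\label{S:Main}

The state space $E$ is the flat torus $\mathbb T^d$ or $\R^d$, with $d\geq2$, and $\beta>0$ is fixed.

\begin{condition}\label{C:U}
The potential $U$ is smooth and its critical set has Lebesgue measure zero. If $E=\R^d$, then $e^{-U/\beta}$ is integrable and, as $|x|\to\infty$,
\[
U\to\infty,\qquad|\nabla U|\to\infty,\qquad\limsup\Delta U/|\nabla U|^2\leq0 .
\]
\end{condition}

We call a Borel vector field $C$ \emph{admissible} if $C\cdot\nabla U=0$, if $\dv C=0$ in the sense of distributions, and if $|C|\leq c(1+|\nabla U|)$ for some $c$.

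We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the scalar product and the norm of the complex space $L^2(\pi)$. Let $H=H^1(\pi)$, with $\|\varphi\|_1^2=\|\varphi\|^2+\|\nabla\varphi\|^2$. The subspaces of mean zero functions are $L^2_0$ and $H_0$. Set
\[
\cE(\varphi,\psi)=\beta\int\nabla\varphi\cdot\nabla\bar\psi\,d\pi,\qquad\cE(\varphi)=\cE(\varphi,\varphi).
\]
Let $\cL_\delta=\beta\Delta-\nabla U\cdot\nabla+\delta C\cdot\nabla$ be the generator of \eqref{Eq:SDE}, $\delta\geq0$, and let $P^\delta_t$ be its semigroup. The asymptotic variance of a real $f\in L^2_0$ and the spectral gap are
\begin{align*}
\sigma_f^2(\delta)&=\lim_{t\to\infty}\frac1t\Var_\pi\Big(\int_0^tf(X^\delta_s)ds\Big)=2\la(-\cL_\delta)^{-1}f,f\ra,\\
\lambda(\delta)&=-\lim_{t\to\infty}t^{-1}\log\|P^\delta_t\|_{L^2_0\to L^2_0}.
\end{align*}

To describe the limit, put $V_k=(J_k\nabla U)\cdot\nabla$. These vector fields are smooth and divergence-free. At each regular point of $U$ they span the tangent space of the level set. Define the closed subspace
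\[
H_\Gamma=\{\varphi\in H:\ V_k\varphi=0\text{ for }k=1,\dots,N\}.
\]
Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ on the closure of $H_\Gamma$. Let $-\cL_\Gamma$ be the self-adjoint operator on the range of $\Pi$ associated with the restriction of $\cE$ to $H_\Gamma$. Set
\[
P^\Gamma_t=e^{t\cL_\Gamma}\Pi,\qquad
\sigma^2_{f,\Gamma}=2\la(-\cL_\Gamma)^{-1}\Pi f,f\ra,\qquad
\lambda_\Gamma=\inf_{0\neq g\in H_\Gamma\cap H_0}\frac{\cE(g)}{\|g\|^2}.
\]
These objects have a concrete form under the following assumption, also made in \cite{RS2}.

\begin{condition}\label{C:Morse}
The critical points of $U$ are non-degenerate, and no connected component of a level set contains two of them.
\end{condition}

In this case $\Gamma$ is a finite graph. Let $Q:E\to\Gamma$ be the projection. A point of the edge $I_i$ is a component $D_i(z)$ of $\{U=z\}$, and we put
\[
T_i(z)=\int_{D_i(z)}\frac{dA}{|\nabla U|},\qquad M_i(z)=\int_{D_i(z)}|\nabla U|\,dA,
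\]
where $dA$ is surface measure. By Lemma \ref{L:Graph}, $\Pi f$ is the microcanonical average of $f$ over each $D_i(z)$, and $\cL_\Gamma$ is the operator
\begin{equation}\label{Eq:GraphGenerator}
\cL_\Gamma g=\frac{\beta e^{z/\beta}}{T_i}\big(M_ie^{-z/\beta}g'\big)'\ \text{ on }I_i,
\qquad\sum_{I_i\sim O}M_i(O)\,\partial_ig(O)=0 .
\end{equation}
Here $O$ is any interior vertex, $g$ is continuous at $O$, and $\partial_i$ is the derivative along $I_i$ away from $O$. This is the generator of the graph diffusion $Y_t$ of \cite[Section 3]{RS2}, and $\sigma^2_{f,\Gamma}$ is the limiting variance found there.

\begin{definition}\label{D:Rough}
A bounded Borel curve $S=\sum_ks_kJ_k$ of real antisymmetric matrices on $\R$ is \emph{rough} if the following holds. Whenever $\xi_1,\dots,\xi_N\in H^1(\R)$ have compact support and $\sum_ks_k\xi_k\in H^1(\R)$, all the $\xi_k$ vanish.
\end{definition}

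The definition involves neither $U$ nor $\beta$. Our main result is the following.

\begin{theorem}\label{T:Main}
Let $S$ be rough and assume Condition \ref{C:U}. Then $C=S(U)\nabla U$ is admissible, and the following hold as $\delta\to\infty$.
\begin{enumerate}
\item For real $f\in L^2_0$, $\sigma^2_f(\delta)$ decreases to $\sigma^2_{f,\Gamma}$, uniformly for $\|f\|\leq1$. Every admissible drift, at every strength, has asymptotic variance at least $\sigma^2_{f,\Gamma}$.
\item For each $t_0>0$, $\sup_{t\geq t_0}\|P^\delta_t-P^\Gamma_t\|_{L^2(\pi)\to L^2(\pi)}\to0$. Moreover $\lambda(\delta)\to\lambda_\Gamma$.
\item Assume also Condition \ref{C:Morse}, and let $X_0$ have a fixed absolutely continuous law. Then, for each $T<\infty$, $Q(X^\delta_\cdot)$ converges weakly in $\mathcal C([0,T];\Gamma)$ to $Y_\cdot$ started from the law of $Q(X_0)$.
\end{enumerate}
\end{theorem}

The second theorem supplies rough curves and shows that their irregularity is needed.

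\begin{theorem}\label{T:Threshold}
\begin{enumerate}
\item The series $S$ in \eqref{Eq:Drift} is rough if \eqref{Eq:Threshold} holds. Otherwise it belongs to $H^1_{\rm loc}(\R)$.
\item Assume one of the following.
\begin{enumerate}
\item $E=\R^d$, $d\geq3$, $U=|x|^2/2$, and $C=S(U)\nabla U$ for a bounded antisymmetric $S\in H^1_{\rm loc}(\R)$.
\item $d=3$, $U$ satisfies Condition \ref{C:U} and has a non-degenerate local minimum, and $C$ is any admissible drift in $H^1_{\rm loc}(E)$.
\end{enumerate}
Then $\lim_{\delta\to\infty}\sigma_f^2(\delta)>\sigma^2_{f,\Gamma}$ for all real $f\in L^2_0$ outside a closed hyperplane.
\end{enumerate}
\end{theorem}

Next we estimate the limiting rate for log-concave targets.

\begin{theorem}\label{T:Convex}
Let $E=\R^d$. Assume that $U$ satisfies Condition \ref{C:U}, is convex and has a single minimum point. Let $\Sigma$ be the covariance matrix of $\pi$. Then
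\[
\lambda_\Gamma\geq\max\Big\{\frac1d\inf_x\Delta U(x),\ \beta\Big(1-\frac1d\Big)(\det\Sigma)^{-1/d}\Big\}.
\]
\end{theorem}

For comparison, the reversible gap $\lambda(0)$ is at most $\beta$ divided by the largest eigenvalue of $\Sigma$. Our last result is non-asymptotic.

\begin{theorem}\label{T:Finite}
There are absolute constants $c,p$ with the following property. Let $E=\R^d$, $d\geq3$, $\beta=1$, and let $U$ be smooth with $mI\leq\nabla^2U\leq\kappa mI$, $m>0$. Take the drift \eqref{Eq:Drift} with $a_n=2^{-n/2}/4$. For $\delta\geq1$ put $\varepsilon=c(d\kappa)^p\delta^{-1/8}$. Then, for all real $f\in L^2_0$ and $t\geq0$,
\[
0\leq\sigma^2_f(\delta)-\sigma^2_{f,\Gamma}\leq\frac\varepsilon m\|f\|^2,
\qquad
\|P^\delta_tf\|\leq5\exp\Big(-\frac{t}{\lambda_\Gamma^{-1}+\varepsilon/m}\Big)\|f\| .
\]
In particular, the exponential rate is at least $\inf\Delta U/(2d)$ when $\delta\geq(c\kappa)^8(d\kappa)^{8p}$.
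\end{theorem}

\begin{remark}
Theorem \ref{T:Main} also holds on a closed connected Riemannian manifold of dimension $d\geq3$, with $C=\sum_ks_k(U)V_k$. Its proof only uses that the $V_k$ are finitely many smooth divergence-free fields which are tangent to the level sets and span their tangent spaces at regular points. To construct such fields, take a chart, a cutoff $\zeta$ supported in it, and three distinct indices $i,j,r$. Define $V$ by
\[
\iota_V{\rm vol}=d(\zeta x_r)\wedge dU\wedge\bigwedge_{l\neq i,j,r}dx_l .
\]
This form is closed and its product with $dU$ is zero. In the interior of $\{\zeta=1\}$, $V$ is a non-zero multiple of $\partial_iU\,\partial_j-\partial_jU\,\partial_i$. Finitely many charts suffice, and $N$ is then the number of fields obtained.
\end{remark}

\section{Conserved quantities of the fast motion}\label{S:Averaging}

We first set up the functional framework, assuming Condition \ref{C:U}. The space $C_c^\infty(E)$ is dense in $H$. For $\psi\in C_c^\infty(E)$, integration by parts gives
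\begin{equation}\label{Eq:Weight}
\|\psi\nabla U\|^2\leq\beta\int\Delta U|\psi|^2d\pi+2\beta\|\psi\nabla U\|\|\nabla\psi\| .
\end{equation}
Since $\beta\Delta U\leq\frac12|\nabla U|^2+c$, we get $\|\psi\nabla U\|\leq c\|\psi\|_1$ on $H$. Together with Rellich's theorem and the growth of $|\nabla U|$, this shows that $H$ embeds compactly in $L^2(\pi)$. In particular $\lambda_0:=\lambda(0)>0$.

For admissible $C$ it also follows that
\[
b(\varphi,\psi)=\int(C\cdot\nabla\varphi)\bar\psi\,d\pi
\]
is a bounded form on $H$. It is skew-Hermitian, because $\int C\cdot\nabla(\varphi\bar\psi e^{-U/\beta})dx=0$ for test functions. Hence the form $\cE-\delta b$ generates a contraction semigroup on $L^2(\pi)$, with norm at most $e^{-\lambda_0t}$ on $L^2_0$.

This semigroup is the transition semigroup of \eqref{Eq:SDE}. Indeed, the drift is locally bounded, so there is a unique local strong solution \cite{Ver}. It does not explode, since $\cL_\delta U=\cL_0U$ is bounded above. For $f\in C_c^\infty$ and $r>0$, the weak solution of $(r-\cL_\delta)u=f$ is bounded by the weak maximum principle, and it lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$. The It\^o--Krylov formula then gives $u(x)=\mathbb E_x\int_0^\infty e^{-rt}f(X^\delta_t)dt$.

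The next lemma is the description of the graph diffusion by Dirichlet forms; compare \cite{BR,BvR}.

\begin{lemma}\label{L:Graph}
Assume Conditions \ref{C:U} and \ref{C:Morse}. Then $H_\Gamma$ consists of the functions $g\circ Q$, where $g$ is locally absolutely continuous inside the edges, is continuous at the interior vertices, and makes both of the following quantities finite:
\begin{equation}\label{Eq:GraphForm}
\|g\circ Q\|^2=\frac1Z\sum_i\int_{I_i}|g|^2T_ie^{-z/\beta}dz,\qquad
\cE(g\circ Q)=\frac\beta Z\sum_i\int_{I_i}|g'|^2M_ie^{-z/\beta}dz .
\end{equation}
Consequently $\Pi$ is conditional expectation given $Q$, and $\cL_\Gamma$ is given by \eqref{Eq:GraphGenerator}.
\end{lemma}

\begin{proof}
Near a regular point we can use $U$ as one of the coordinates. There, any $\varphi\in H_\Gamma$ is an $H^1$ function of $U$ alone, and so it is continuous. Since $D_i(z)$ is connected, $\varphi=g\circ Q$ over the interior of each edge.

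Consider an interior vertex and a Morse chart around its saddle. Every edge ending at the vertex has level components that enter the chart. Otherwise the gradient flow would carry one of them onto an open and closed subset of the critical component that misses the saddle. In the chart, each component of the region below the critical level shares regular boundary points with each component of the region above it. Continuity of $\varphi$ at these points shows that $g$ has the same limit along all the edges.

The identities \eqref{Eq:GraphForm} follow from the coarea formula. Conversely, for $g$ as in the statement, $g\circ Q$ is an $H^1$ function away from the finitely many critical points, and points are removable for $H^1$ when $d\geq2$. Smooth functions supported inside the edges are dense in $L^2(\pi\circ Q^{-1})$, which identifies $\Pi$. Integration by parts on each edge gives \eqref{Eq:GraphGenerator}.
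\end{proof}

We now turn to the drift $C=S(U)\nabla U$, for which $C\cdot\nabla=\sum_ks_k(U)V_k$. Since $V_k$ is divergence-free and $V_kU=0$, for every compactly supported $u\in H$ we have
\begin{equation}\label{Eq:Tangential}
\int h(U)\,V_ku\,dx=0
\end{equation}
for all smooth $h$. Thus the image of the measure $V_ku\,dx$ under $U$ is zero, and \eqref{Eq:Tangential} holds for all bounded Borel $h$. Taking $h=s_k$ shows that $C$ is admissible.

The following proposition takes the place of the ergodic hypothesis.

\begin{proposition}\label{P:Key}
Let $S$ be rough. If $\varphi\in H$ and $C\cdot\nabla\varphi=i\mu\varphi$ almost everywhere for some $\mu\in\R$, then $\varphi\in H_\Gamma$.
\end{proposition}

\begin{proof}
Let $\Omega$ be a chart consisting of regular points, in which $U$ is one of the coordinates. For $\chi\in C_c^\infty(\Omega)$, the image of $\varphi\chi\,dx$ under $U$ has the density
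\[
\xi[\chi](z)=\int_{\{U=z\}}\varphi\chi\,\frac{dA}{|\nabla U|}.
\]
In the chart this is the integral of a compactly supported $H^1$ function over the other $d-1$ coordinates. Hence $\xi[\chi]$ belongs to $H^1(\R)$ and has compact support.

Fix $\psi\in C_c^\infty(\Omega)$. By \eqref{Eq:Tangential} with $u=\varphi\psi$, the image of $\psi V_k\varphi\,dx$ has the density $\xi_k=-\xi[V_k\psi]$. So $\xi_k\in H^1(\R)$, although $V_k\varphi$ is only locally square integrable. Multiply the equation $\sum_ks_k(U)V_k\varphi=i\mu\varphi$ by $\psi$ and take images under $U$. This gives
\[
\sum_ks_k\xi_k=i\mu\,\xi[\psi]\in H^1(\R).
\]
By roughness $\xi_k=0$, and therefore $\int\psi V_k\varphi\,dx=\int\xi_k\,dz=0$. Since $\psi$ and $\Omega$ are arbitrary and the critical set is null, $V_k\varphi=0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Threshold}(1)]
Write $q_{n,k}=2^n(N+k)$. For fixed $n$ these integers lie in $[2^n(N+1),2^{n+1}N]$ and are $2^n$ apart. It follows that
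\begin{equation}\label{Eq:Separation}
|q_{n,k}\pm q_{n',l}|\geq2^n,\quad\text{except for the difference with }(n',l)=(n,k).
\end{equation}
If $\sum4^na_n^2<\infty$, then $S\in H^1_{\rm loc}$ by Parseval's identity.

Assume now \eqref{Eq:Threshold}. Let $\xi_1,\dots,\xi_N$ be as in Definition \ref{D:Rough} and put $\xi_0=\sum_ls_l\xi_l$. Write $\hat\xi(j)=\int\xi e^{-ijz}dz$. The periodization of $\xi_l$ is in $H^1$ of the circle, so the sequence $r_l(j)=|j\hat\xi_l(j)|$ is in $\ell^2(\mathbb Z)$ for $0\leq l\leq N$. Fix $k$. Then
\[
2\hat\xi_0(q_{n,k})=\sum_{n',l,\pm}a_{n'}\,\hat\xi_l(q_{n,k}\pm q_{n',l}).
\]
We isolate the term with argument zero and use \eqref{Eq:Separation}:
\[
2^na_n|\hat\xi_k(0)|\leq2r_0(q_{n,k})+\sum_{n',l,\pm}a_{n'}\,r_l(q_{n,k}\pm q_{n',l}).
\]
For fixed $n'$, $l$ and sign, the arguments on the right are distinct as $n$ varies. Since $\sum a_{n'}\leq1$, Minkowski's inequality shows that the right-hand side is square summable in $n$. By \eqref{Eq:Threshold}, $\int\xi_k\,dz=0$.

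The same argument applies to $h\xi_1,\dots,h\xi_N$ for any smooth $h$. Hence $\int h\xi_k\,dz=0$ for all such $h$, and $\xi_k=0$.
\end{proof}

\section{Limiting behavior of the variance and of the process}\label{S:Limit}

In this section we prove Theorem \ref{T:Main}. We begin with the spectral formula for the variance, in the spirit of \cite{DLP,HNW}, which is valid for any admissible $C$.

Give $H_0$ the scalar product $\cE$. Then $b(\varphi,\psi)=\cE(K\varphi,\psi)$ for a bounded skew-adjoint operator $K$, whose kernel is
\[
\mathcal N=\{\varphi\in H_0:\ C\cdot\nabla\varphi=0\}.
\]
If $\varphi\in H_\Gamma$, then $\nabla\varphi$ is parallel to $\nabla U$ almost everywhere. Hence $H_\Gamma\cap H_0\subset\mathcal N$. Let $p_{\mathcal N}$ and $p_\Gamma$ be the $\cE$-orthogonal projections on $\mathcal N$ and on $H_\Gamma\cap H_0$.

For real $f\in L^2_0$ let $u=(-\cL_0)^{-1}f$. The solution of $-\cL_\delta\varphi=f$ is $\varphi=(1-\delta K)^{-1}u$, and $\la\varphi,f\ra=\cE(\varphi)$. Similarly $(-\cL_\Gamma)^{-1}\Pi f=p_\Gamma u$. If $\nu$ is the spectral measure of $iK$ at $u$, we obtain
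\begin{equation}\label{Eq:Spectral}
\sigma_f^2(\delta)=2\int\frac{\nu(dr)}{1+\delta^2r^2}\ \searrow\ 2\cE(p_{\mathcal N}u)\ \geq\ 2\cE(p_\Gamma u)=\sigma^2_{f,\Gamma}.
\end{equation}
For rough $S$, Proposition \ref{P:Key} gives $p_{\mathcal N}=p_\Gamma$. This proves part (1), apart from the uniformity in $f$. Formula \eqref{Eq:Spectral} also relates the projection in \cite{HNW} to the graph formula, a point raised in \cite{RS2}: they agree for all $f$ exactly when $\mathcal N=H_\Gamma\cap H_0$.

The uniformity is the case $\omega=0$ of the next proposition. On $L^2_0$ define
\[
R_\delta(\omega)=(i\omega-\cL_\delta)^{-1},\qquad R_\Gamma(\omega)=(i\omega-\cL_\Gamma)^{-1}\Pi,\qquad\omega\in\R .
\]
The function $\varphi=R_\delta(\omega)f\in H_0$ is characterized by
\begin{equation}\label{Eq:Resolvent}
\cE(\varphi,\psi)-\delta\,b(\varphi,\psi)+i\omega\la\varphi,\psi\ra=\la f,\psi\ra\qquad\text{for all }\psi\in H .
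\end{equation}

\begin{proposition}\label{P:Resolvent}
If $S$ is rough, then $e_\delta:=\sup_{\omega\in\R}\|R_\delta(\omega)-R_\Gamma(\omega)\|\to0$ as $\delta\to\infty$.
\end{proposition}

\begin{proof}
Take any $\delta_n\to\infty$, $\omega_n\in\R$ and unit vectors $f_n\in L^2_0$. Put $\varphi_n=R_{\delta_n}(\omega_n)f_n$ and $g_n=R_\Gamma(\omega_n)f_n$. It suffices to show that $\|\varphi_n-g_n\|\to0$ along a subsequence.

We have $\cE(\varphi_n)=\operatorname{Re}\la f_n,\varphi_n\ra$, and likewise for $g_n$, so both sequences are bounded in $H$. Along a subsequence they converge, weakly in $H$ and strongly in $L^2(\pi)$, to some $\varphi\in H_0$ and $g\in H_\Gamma\cap H_0$.

We claim that $\varphi\in H_\Gamma$. We may assume $\varphi\neq0$. Then \eqref{Eq:Resolvent} for $\varphi_n$, with $\psi=\varphi$, shows that $\omega_n/\delta_n$ has a finite limit $\mu$. Dividing \eqref{Eq:Resolvent} by $\delta_n$ and passing to the limit gives $b(\varphi,\psi)=i\mu\la\varphi,\psi\ra$ for all $\psi\in H$. The claim follows from Proposition \ref{P:Key}.

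Thus $w=\varphi-g\in H_\Gamma\cap H_0$, and $b(\varphi_n,w)=0$. Test the equations for $\varphi_n$ and $g_n$ with $w$ and subtract:
\[
\cE(\varphi_n-g_n,w)+i\omega_n\la\varphi_n-g_n,w\ra=0 .
\]
If $w\neq0$, then $i\omega_n$ converges to $-\cE(w)/\|w\|^2$. This is a non-zero real number, which is impossible. Hence $w=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}(2)]
Both semigroups fix the constants, so we work in $L^2_0$. Let $f,h$ be unit vectors. Plancherel's theorem and the bound $\|P^\delta_t\|\leq e^{-\lambda_0t}$ give
\[
\int\|R_\delta(\omega)f\|^2d\omega+\int\|R_\delta(\omega)^*h\|^2d\omega\leq c,
\]
with $c$ independent of $\delta$. By self-adjointness, $\|R_\Gamma(\omega)\|^2\leq(\lambda_0^2+\omega^2)^{-1}$. With $D=R_\delta-R_\Gamma$ we have
\[
R_\delta^3-R_\Gamma^3=R_\delta DR_\delta+DR_\Gamma R_\delta+R_\Gamma^2D .
\]
The Cauchy--Schwarz inequality, applied to each term, yields
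\[
\int|\la(R_\delta^3-R_\Gamma^3)f,h\ra|\,d\omega\leq c\,e_\delta .
\]
Now $2\la(R_\delta^3-R_\Gamma^3)f,h\ra$ is the Fourier transform of the continuous integrable function $1_{t>0}\,t^2\la(P^\delta_t-P^\Gamma_t)f,h\ra$. By Fourier inversion,
\[
\|P^\delta_t-P^\Gamma_t\|\leq c\,e_\delta\,t^{-2}.
\]

The spectral radius of $P^\delta_1$ on $L^2_0$ is $e^{-\lambda(\delta)}$. It is at most $\|P^\delta_1\|$, which tends to $e^{-\lambda_\Gamma}$. On the other hand, $e^{-\lambda_\Gamma}$ is an isolated eigenvalue of the compact operator $P^\Gamma_1$. It is therefore a limit of points in the spectra of $P^\delta_1$. Hence $\lambda(\delta)\to\lambda_\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}(3)]
By approximation in total variation we may assume that $X_0$ has a density $\rho\in L^2(\pi)$ with respect to $\pi$. Let $0<t_1<\dots<t_r$, and let $g_1,\dots,g_r$ be bounded continuous functions of $Q$. Then
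\[
\mathbb E\prod_jg_j(X^\delta_{t_j})=\la P^\delta_{t_1}g_1P^\delta_{t_2-t_1}g_2\cdots P^\delta_{t_r-t_{r-1}}g_r,\ \rho\ra .
\]
By part (2), this converges to the same expression with $P^\Gamma$ in place of $P^\delta$. That expression is the corresponding expectation for $Y$ with initial density $\Pi\rho$.

It remains to prove tightness. Consider the continuous functions $g$ on $\Gamma$ that are smooth on each edge and constant near each vertex and near infinity. They form an algebra that separates points. Each $g\circ Q$ is smooth, has a compactly supported gradient, and satisfies $C\cdot\nabla(g\circ Q)=0$. By It\^o's formula, the drift and the diffusion coefficient of $g(Q(X^\delta_t))$ are bounded independently of $\delta$. So these real processes are tight. If $E=\R^d$, the bound $\cL_\delta U\leq c$ also gives
\[
\mathbb P_x\Big(\sup_{t\leq T}U(X^\delta_t)\geq\min U+R\Big)\leq\frac{U(x)-\min U+cT}{R}.
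\]
Tightness of the continuous processes $Q(X^\delta_\cdot)$ now follows from \cite[Theorem 3.9.1]{EK}.
\end{proof}

\section{Drifts with a square integrable derivative}\label{S:Smooth}

Here we prove Theorem \ref{T:Threshold}(2). It is enough to find a real $\varphi\in H\setminus H_\Gamma$ with $C\cdot\nabla\varphi=0$. Indeed, after subtracting its mean and then its projection $p_\Gamma\varphi$, we have $0\neq\varphi\in\mathcal N$ and $p_\Gamma\varphi=0$. By \eqref{Eq:Spectral},
\[
\lim_{\delta\to\infty}\sigma_f^2(\delta)-\sigma^2_{f,\Gamma}\geq\frac{2\cE(u,\varphi)^2}{\cE(\varphi)}=\frac{2\la f,\varphi\ra^2}{\cE(\varphi)} .
\]

\emph{Case (a).} We take the continuous version of $S$. We look for a curve $A\in H^1_{\rm loc}(0,\infty)$ of symmetric matrices such that $A(z)$ commutes with $S(z)$ for all $z>0$ and is not a multiple of the identity at some $z_0>0$.

If $S^TS$ is not a multiple of the identity at some $z_0>0$, take $A=S^TS$. If $S=0$ on $(0,\infty)$, take $A=e_1e_1^T$. In the remaining case $S^TS=\alpha(z)I$ on $(0,\infty)$, with $\alpha(z_0)>0$ for some $z_0$, and we take
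\[
A=\alpha\,e_1e_1^T+(Se_1)(Se_1)^T .
\]
Then $SA=AS=\alpha\,[(Se_1)e_1^T-e_1(Se_1)^T]$, and $A(z_0)$ has rank $2<d$.

Choose $\chi\in C_c^\infty(0,\infty)$ with $\chi(z_0)\neq0$ and set $\varphi(x)=\chi(U)\,x\cdot A(U)x$. Then $\varphi\in H$. It is not constant on the spheres $\{U=z\}$ with $z$ near $z_0$, so $\varphi\notin H_\Gamma$. Since $C\cdot\nabla U=0$ and $AS$ is antisymmetric,
\[
C\cdot\nabla\varphi=2\chi(U)\,x\cdot A(U)S(U)x=0 .
\]

\emph{Case (b).} By the Morse lemma, a shell $\Omega$ around the minimum has coordinates $(\theta,z)\in\mathbb S^2\times I$, smooth up to the boundary, in which $U=z$. Write $dx=\rho\,d\theta\,dz$. The field $w=\rho C$ is tangent to the spheres and belongs to $H^1(I;L^2(\mathbb S^2))$. The condition $\dv C=0$ says that $w(\cdot,z)$ is divergence-free on the round sphere.

Since $\mathbb S^2$ is simply connected, $w(\cdot,z)=\nabla_\theta^\perp h(\cdot,z)$ for a unique $h(\cdot,z)$ of mean zero. The linear map $w\mapsto h$ is bounded from the divergence-free $L^2$ fields to $H^1(\mathbb S^2)$. Therefore $h\in H^1(I;H^1(\mathbb S^2))\subset H^1(\Omega)$, and
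\[
C\cdot\nabla h=\rho^{-1}\nabla^\perp_\theta h\cdot\nabla_\theta h=0 .
\]
If $h\neq0$, take $\varphi=\chi(z)h$, extended by zero, with $\chi\in C_c^\infty(I)$ chosen so that $\varphi\neq0$. This function has mean zero on each sphere, so it is not in $H_\Gamma$. If $h=0$, then $C=0$ on $\Omega$, and any $\varphi\in C_c^\infty(\Omega)\setminus H_\Gamma$ will do. \qed

\section{The limiting rate for convex potentials}\label{S:Convex}

We prove Theorem \ref{T:Convex}. Replacing $(U,\beta)$ by $(U/\beta,1)$ leaves $\pi$ unchanged and divides $\lambda_\Gamma$ by $\beta$. So we assume $\beta=1$, and also $\min U=0$.

The level sets $\{U=z\}$, $z>0$, are smooth and connected. Thus the elements of $H_\Gamma$ are functions $g(U)$, and \eqref{Eq:GraphForm} holds with the single edge $(0,\infty)$. Let $\Lambda(z)$ be the volume of $\{U<z\}$. The coarea formula and the divergence theorem give
\begin{equation}\label{Eq:TM}
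T=\Lambda',\qquad M(z)=\int_{\{U<z\}}\Delta U\,dx\geq\Lambda(z)\inf\Delta U .
\end{equation}
By the Brunn--Minkowski inequality $\Lambda^{1/d}$ is concave. Equivalently, the function $a=\Lambda/\Lambda'$ satisfies $a'\geq1/d$.

We use $a$ as a comparison function, following the method of Chen and Wang \cite{CW}. Integration by parts gives $\int a(U)d\pi=1$. Hence, for $s>0$,
\[
\Cov_\pi\big(1_{U>s},a(U)\big)=\frac1Z\int_s^\infty(\Lambda-\Lambda')e^{-z}dz=\frac{\Lambda(s)e^{-s}}Z .
\]
Let $z_1,z_2$ be independent, with the law of $U$ under $\pi$. For real $g$, the Cauchy--Schwarz inequality and Fubini's theorem yield
\begin{align*}
\Var_\pi g(U)=\tfrac12\mathbb E\,|g(z_2)-g(z_1)|^2
&\leq\tfrac12\mathbb E\Big[\big(a(z_2)-a(z_1)\big)\int_{z_1}^{z_2}\frac{g'(s)^2}{a'(s)}\,ds\Big]\\
&=\int_0^\infty\frac{g'(s)^2}{a'(s)}\Cov_\pi\big(1_{U>s},a(U)\big)ds
\leq\frac dZ\int_0^\infty g'(s)^2\Lambda(s)e^{-s}ds .
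\end{align*}
With \eqref{Eq:TM} and \eqref{Eq:GraphForm}, this proves $\lambda_\Gamma\geq\inf\Delta U/d$.

For the second bound, let $U_*$ be the radial function whose sublevel sets are the centered balls of volume $\Lambda(z)$. It is convex, because $\Lambda^{1/d}$ is concave and increasing. Let $\pi_*$, $T_*$ and $M_*$ be the objects associated with $U_*$. Then $T_*=T$. By the Cauchy--Schwarz and isoperimetric inequalities,
\[
MT\geq{\rm Area}(\{U=z\})^2\geq{\rm Area}(\{U_*=z\})^2=M_*T .
\]
So $\lambda_\Gamma$ is at least the spectral gap of $\pi_*$.

Bonnefont, Joulin and Ma \cite{BJM} proved that a radial log-concave probability measure $\pi_*$ on $\R^d$, $d\geq2$, has spectral gap at least $(d-1)/\int|x|^2d\pi_*$. Their statement is for smooth radial profiles, and it extends to all convex ones by mollification.

Among sets of a given volume, the centered ball minimizes the integral of $|x|^2$. Integrating over the sublevel sets, we get $\int|x|^2d\pi_*\leq\int|B(x-\bar x)|^2d\pi$ whenever $\det B=1$, where $\bar x$ is the mean of $\pi$. For $B=(\det\Sigma)^{1/(2d)}\Sigma^{-1/2}$ the right-hand side equals $d(\det\Sigma)^{1/d}$. \qed

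\section{Drifts of finite strength}\label{S:Finite}

We prove Theorem \ref{T:Finite}. The process $\sqrt m\,X^\delta_{t/m}$ solves an equation of the same form, with the same $S$ and $\delta$, so we assume $m=1$. We place the minimum of $U$ at the origin. With $z=U(x)-U(0)$ we then have
\begin{equation}\label{Eq:ConvexBounds}
|x|^2\leq2z\leq|\nabla U|^2\leq2\kappa z,\qquad|\nabla U|\leq\kappa|x|,\qquad\max(z,|x|^2)\leq x\cdot\nabla U\leq2\kappa z .
\end{equation}
In this section $A\lesssim B$ means $A\leq c(d\kappa)^pB$ for some absolute constants $c$ and $p$. We use that $C_c^\infty(\R^d\setminus\{0\})$ is dense in $H$.

\begin{lemma}\label{L:Elementary}
We have $1\leq\lambda_0\leq\lambda_\Gamma\leq2\kappa^2$. For $\varphi,\psi\in H$ and real $q\neq0$,
\begin{align}
\|\psi\nabla U\|+\big\|\psi/|x|\big\|&\lesssim\|\psi\|_1,\label{Eq:Hardy}\\
|\la\cos(qU)\varphi,\psi\ra|&\lesssim|q|^{-1}\|\varphi\|_1\|\psi\|_1,\label{Eq:Osc0}\\
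|\la\cos(qU)V_k\varphi,\psi\ra|&\leq|q|^{-1}\|\nabla\varphi\|\|\nabla\psi\| .\label{Eq:Osc1}
\end{align}
\end{lemma}

\begin{proof}
The bound $\lambda_0\geq1$ is the Poincar\'e inequality for uniformly convex potentials. Let $w=x\cdot\nabla U-d$. Integration by parts gives $\int wh\,d\pi=\int x\cdot\nabla h\,d\pi$. Taking $h=1$, $U$ and $w$ in turn, we find
\[
\int w\,d\pi=0,\qquad\Cov_\pi(U,w)=d,\qquad\Var_\pi w\leq d+\kappa\int|x|^2d\pi\leq d(1+\kappa).
\]
Hence $\Var_\pi U\geq d/(1+\kappa)$. Since $\cE(U)=\int\Delta U\,d\pi\leq d\kappa$, we get $\lambda_\Gamma\leq2\kappa^2$.

For the other bounds we may take $\varphi,\psi\in C_c^\infty(\R^d\setminus\{0\})$. The first term of \eqref{Eq:Hardy} is controlled by \eqref{Eq:Weight}. For the second, integrating $\dv(|\psi|^2e^{-U}x/|x|^2)$ gives
\[
(d-2)\big\|\psi/|x|\big\|^2\leq2\big\|\psi/|x|\big\|\,\|\nabla\psi\|+\kappa\|\psi\|^2 .
\]

Let $F=\nabla U/|\nabla U|^2$. Then $|F|\leq1/|x|$, $|\dv F|\leq(d+2)\kappa/|x|^2$, and $q\cos(qU)=F\cdot\nabla\sin(qU)$. Therefore
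\[
q\la\cos(qU)\varphi,\psi\ra=-\int\sin(qU)\big[F\cdot\nabla(\varphi\bar\psi)+(\dv F-1)\varphi\bar\psi\big]d\pi ,
\]
and \eqref{Eq:Osc0} follows from \eqref{Eq:Hardy}.

Finally, let $G(z)=\operatorname{Re}\big(e^{(iq-1)z}/(iq-1)\big)$. Then $G'=e^{-z}\cos qz$ and $|G|\leq e^{-z}/|q|$. Since $\dv(J_k^T\nabla\varphi)=0$,
\[
\int\bar\psi\,J_k\nabla[G(U)]\cdot\nabla\varphi\,dx=-\int G(U)\,J_k\nabla\bar\psi\cdot\nabla\varphi\,dx .
\]
This proves \eqref{Eq:Osc1}.
\end{proof}

The next two lemmas do not involve $S$, so in their proofs we normalize $U(0)=0$. The first says that a function with weakly small tangential derivatives is close to a function of the energy.

\begin{lemma}\label{L:Close}
Let $\eta>0$ and $\varphi\in H$ with $\|\nabla\varphi\|\leq1$. Suppose that $|\la V_k\varphi,\psi\ra|\leq\eta\|\nabla\psi\|$ for all $k$ and all $\psi\in H$. Then $\|\varphi-\Pi\varphi\|\lesssim\sqrt\eta$.
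\end{lemma}

\begin{proof}
We first show that, for $u\in H$,
\begin{equation}\label{Eq:LevelPoincare}
\|u-\Pi u\|^2\leq3\kappa^3\sum_k\|V_ku\|^2 .
\end{equation}
For almost every $z$, the restriction of $u$ to $D=\{U=z\}$ is in $H^1(D)$. Lagrange's identity gives $\sum_k|V_ku|^2=|\nabla U|^2|\nabla_Du|^2\geq2z|\nabla_Du|^2$.

Extend this restriction to the convex body $\{U<z\}$ by setting $v(ry)=u(y)$ for $y\in D$, $0<r<1$. With $d\mu=dA/|\nabla U|$, we have $dx=r^{d-1}(y\cdot\nabla U(y))\,dr\,d\mu(y)$. Since the radial derivative of $v$ vanishes,
\[
|\nabla v(ry)|\leq\frac1r\,\frac{|y||\nabla U(y)|}{y\cdot\nabla U(y)}\,|\nabla_Du(y)|\leq\frac\kappa r|\nabla_Du(y)| .
\]
By the Payne--Weinberger inequality \cite{Beb,PW}, the Poincar\'e constant of a convex body is at most one ninth of its squared diameter. Here this is at most $z$. If $\bar v$ is the mean of $v$ over the body, \eqref{Eq:ConvexBounds} gives
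\[
\frac zd\int_D|u-\bar v|^2d\mu\leq\int|v-\bar v|^2dx\leq z\int|\nabla v|^2dx\leq\frac{z\kappa^3}{d-2}\int_D\sum_k|V_ku|^2d\mu .
\]
We divide by $z$ and integrate against $e^{-z}dz$ to obtain \eqref{Eq:LevelPoincare}.

We apply this to a regularization of $\varphi$. Let $u$ minimize $\|u-\varphi\|^2+\eta\cE(u)$ over $H$. Then $\|u-\varphi\|\leq\sqrt\eta$, $\|\nabla u\|\leq1$, and
\begin{equation}\label{Eq:Regularization}
\la u,v\ra+\eta\cE(u,v)=\la\varphi,v\ra\qquad\text{for all }v\in H .
\end{equation}
Fix $k$. The field $J_k\nabla U$ is $\kappa$-Lipschitz and its flow $\Phi_t$ preserves $\pi$. Hence $\Theta_tv=v\circ\Phi_t$ is unitary on $L^2(\pi)$, and $\|\nabla\Theta_tv\|\leq e^{\kappa|t|}\|\nabla v\|$. For $t>0$ put $w=\Theta_tu-u$. Subtracting \eqref{Eq:Regularization} with $v=w$ from \eqref{Eq:Regularization} with $v=\Theta_{-t}w$, we find
\[
\|w\|^2+\eta\|\nabla w\|^2=\la\Theta_t\varphi-\varphi,w\ra+\eta\big[\cE(\Theta_tu,w)-\cE(u,\Theta_{-t}w)\big].
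\]
The first term on the right equals $\int_0^t\la V_k\varphi,\Theta_{-r}w\ra dr$. Its modulus is at most $\eta te^{\kappa t}\|\nabla w\|$. The bracket equals
\[
\int\big(D\Phi_t^T-(D\Phi_t)^{-1}\big)(\nabla u\circ\Phi_t)\cdot\nabla\bar w\,d\pi ,
\]
and its modulus is at most $2(e^{\kappa t}-1)\|\nabla w\|$. By Young's inequality,
\[
\|w\|\leq\tfrac12\sqrt\eta\,\big(te^{\kappa t}+2(e^{\kappa t}-1)\big).
\]
As $t\to0$, $w/t$ converges to $V_ku$ in distributions. Hence $\|V_ku\|\leq2\kappa\sqrt\eta$. The lemma follows from \eqref{Eq:LevelPoincare} and $\|\varphi-\Pi\varphi\|\leq\|\varphi-u\|+\|u-\Pi u\|$.
\end{proof}

\begin{lemma}\label{L:Corrector}
Let $h\in L^2_0$ and $g=(-\cL_\Gamma)^{-1}\Pi h$. For all $\varphi\in H$,
\[
|\la h,\varphi\ra-\cE(g,\varphi)|\lesssim\|h\|\,\|\varphi-\Pi\varphi\| .
\]
\end{lemma}

\begin{proof}
Write $g=\gamma(U)$ and $\Pi h=\tilde h(U)$. We test the equation for $g$ with smooth functions of $U$ that are constant near $0$ and vanish near infinity. This gives
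\begin{equation}\label{Eq:ODE}
M(z)e^{-z}\gamma'(z)=-\int_0^z\tilde h(s)T(s)e^{-s}ds .
\end{equation}
Thus $\gamma''-\gamma'=-(\tilde hT+M'\gamma')/M$. Away from the origin, $g\in H^2_{\rm loc}$ and
\[
\cL_0g=|\nabla U|^2(\gamma''-\gamma')(U)+\Delta U\,\gamma'(U).
\]
The quotients $M/T$ and $M'/T$ are the microcanonical averages of $|\nabla U|^2$ and $\Delta U$. Hence $|\nabla U|^2T/M\leq\kappa$ and $0\leq M'/T\leq d\kappa$. It follows that $|\cL_0g|\lesssim|\tilde h(U)|+|\gamma'(U)|$.

On $\{U\geq1\}$ we have $|\gamma'(U)|\leq|\nabla g|$, and $\|\nabla g\|\leq\|h\|$ because $\lambda_\Gamma\geq1$. For $z\leq1$, \eqref{Eq:ODE} and $M\geq d\Lambda\geq3\Lambda$ give
\[
|\gamma'(z)|\leq\frac1{\Lambda(z)}\int_0^z|\tilde h|\,d\Lambda .
\]
Hardy's inequality in the variable $\Lambda$ yields $\int_0^1|\gamma'|^2d\Lambda\leq4\int_0^1|\tilde h|^2d\Lambda$. The weight $e^{-z}$ is comparable to $1$ on this interval. Altogether $\|\cL_0g\|\lesssim\|h\|$.

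By density of the test functions supported away from the origin, $\cE(g,\varphi)=-\la\cL_0g,\varphi\ra$ for all $\varphi\in H$. The definition of $g$ then says that $h+\cL_0g$ is orthogonal to $H_\Gamma$. Therefore
\[
\la h,\varphi\ra-\cE(g,\varphi)=\la h+\cL_0g,\ \varphi-\Pi\varphi\ra ,
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Finite}]
Let $f\in L^2_0$ with $\|f\|=1$, and let $\varphi=R_\delta(\omega)f$. By \eqref{Eq:Resolvent} and $\lambda_0\geq1$,
\[
\|\varphi\|^2\leq\cE(\varphi)\leq\|\varphi\|\leq1 .
\]
Assume that either $\omega=0$ or $\|\varphi\|\geq\lambda_\Gamma^{-1}$. In both cases $|\omega|\lesssim\delta$. Indeed, the imaginary part of \eqref{Eq:Resolvent} with $\psi=\varphi$, together with \eqref{Eq:Hardy}, gives $|\omega|\|\varphi\|^2\leq\delta|b(\varphi,\varphi)|+1\lesssim\delta$, and $\lambda_\Gamma\leq2\kappa^2$.

Choose $n$ with $2^n\leq\sqrt\delta<2^{n+1}$. Fix $k$ and $\psi\in H_0$, and use the test function $\chi=\cos(q_{n,k}U)\psi$. By \eqref{Eq:Hardy} and \eqref{Eq:Osc0},
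\[
\|\chi\|_1\lesssim2^n\|\nabla\psi\|,\qquad|\la\varphi,\chi\ra|\lesssim2^{-n}\|\nabla\psi\| .
\]
Hence \eqref{Eq:Resolvent} gives
\[
|b(\varphi,\chi)|\lesssim(2^n\delta^{-1}+2^{-n})\|\nabla\psi\|\lesssim\delta^{-1/2}\|\nabla\psi\| .
\]
On the other hand,
\[
2b(\varphi,\chi)=\sum_{n',l,\pm}a_{n'}\big\la\cos\big((q_{n,k}\pm q_{n',l})U\big)V_l\varphi,\ \psi\big\ra .
\]
The term of frequency zero is $a_n\la V_k\varphi,\psi\ra$. By \eqref{Eq:Separation} and \eqref{Eq:Osc1}, the other terms add up to at most $2N2^{-n}\|\nabla\psi\|$ in modulus. Since $a_n\geq\delta^{-1/4}/4$, we conclude that
\[
|\la V_k\varphi,\psi\ra|\lesssim\delta^{-1/4}\|\nabla\psi\| .
\]
This extends to all $\psi\in H$, because $\la V_k\varphi,1\ra=0$.

Lemmas \ref{L:Close} and \ref{L:Corrector} now give a number $\varepsilon'\lesssim\delta^{-1/8}$ such that
\begin{equation}\label{Eq:Final}
|\la h,\varphi\ra|\leq\cE(g)^{1/2}\cE(\varphi)^{1/2}+\varepsilon'\|h\|
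\qquad\text{for }h\in L^2_0,\ g=(-\cL_\Gamma)^{-1}\Pi h .
\end{equation}

First take $\omega=0$ and $h=f$ real. The left-hand side is $\cE(\varphi)$, so $\cE(\varphi)\leq\cE(g)+2\varepsilon'$. This means that $\sigma_f^2(\delta)\leq\sigma^2_{f,\Gamma}+4\varepsilon'$. The lower bound is \eqref{Eq:Spectral}.

Next take $h=\varphi$. Then $\cE(g)\leq\|\varphi\|^2/\lambda_\Gamma$, and \eqref{Eq:Final} gives $\|\varphi\|\leq(\|\varphi\|/\lambda_\Gamma)^{1/2}+\varepsilon'$. Hence $\|\varphi\|\leq\lambda_\Gamma^{-1}+2\varepsilon'$. This is also true in the case $\|\varphi\|<\lambda_\Gamma^{-1}$ that we left aside. Therefore
\[
\sup_{\omega\in\R}\|R_\delta(\omega)\|\leq\lambda_\Gamma^{-1}+2\varepsilon' .
\]

We finish with Wei's form of the Gearhart--Pr\"uss theorem \cite[Theorem 1.3]{Wei}. If $\cL$ generates a contraction semigroup on a Hilbert space and $\sup_\omega\|(i\omega-\cL)^{-1}\|\leq\tau$, it gives $\|e^{t\cL}\|\leq5e^{-t/\tau}$. The theorem follows with $\varepsilon=4\varepsilon'$. For its last assertion, note that $\varepsilon\leq1/\kappa\leq d/\inf\Delta U$ for the stated $\delta$, and apply Theorem \ref{T:Convex}.
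\end{proof}

\section{Examples}\label{S:Examples}

In both examples $C=S(U)\nabla U$ with $S$ rough.

Let $U(x)=\frac12x\cdot Ax$ with $A$ positive definite. Then $M=\Lambda\tr A$ and $\Lambda/T=2z/d$. So \eqref{Eq:GraphGenerator} is the Laguerre operator
\[
\cL_\Gamma g=\frac{2\tr A}d\Big[\beta zg''+\Big(\frac{\beta d}2-z\Big)g'\Big],
\]
and Theorem \ref{T:Main} gives
\[
\lim_{\delta\to\infty}\lambda(\delta)=\frac{2\tr A}d .
\]
This is twice the best gap that a linear drift can produce \cite{HMS93,LNP}, although $S$ does not depend on $A$.

For the observable $f(x)=x\cdot Bx-\beta\tr(BA^{-1})$, the average $\Pi f=(2U/d-\beta)\tr(BA^{-1})$ is a multiple of the first non-constant eigenfunction. Hence
\[
\lim_{\delta\to\infty}\sigma_f^2(\delta)=\frac{2\beta^2\,[\tr(BA^{-1})]^2}{\tr A}.
\]
Take $A=I$, $\beta=1$ and $f=(v\cdot x)^2-1$ with $|v|=1$. The variance falls from $2$ at $\delta=0$ to $2/d$ in the limit, for every $v$. With a constant matrix in odd dimension, it stays equal to $2$ for all $\delta$ when $v$ lies in the kernel.

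The second example is the double well
\[
U(x)=\tfrac14(x_1^2-1)^2+\tfrac12(x_2^2+\dots+x_d^2),
\]
which was simulated in \cite{RS2} for $d=2$. It satisfies Conditions \ref{C:U} and \ref{C:Morse} in every dimension, and $\Gamma$ has three edges meeting at the level $1/4$. All parts of Theorem \ref{T:Main} apply. For instance, an observable that is odd in $x_2$ has $\Pi f=0$, so its asymptotic variance tends to zero.

The energy barrier remains. Consider a test function in $H_\Gamma$ that equals $+1$ in one well and $-1$ in the other, up to a level just below $1/4$. It shows that $\limsup_{\beta\to0}\beta\log\lambda_\Gamma\leq-1/4$. The supremum of $\sigma^2_{f,\Gamma}$ over $\|f\|=1$ is $2/\lambda_\Gamma$. By Theorem \ref{T:Main}(1), the worst-case variance is therefore exponentially large in $1/\beta$ for every admissible drift.

\begin{thebibliography}{99}

\bibitem{BR} F. Barret and O. Raimond, An averaging principle for stochastic flows and convergence of non-symmetric Dirichlet forms, {\em arXiv:2003.07587}, 2020.

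\bibitem{BvR} F. Barret and M. von Renesse, Averaging principle for diffusion processes via Dirichlet forms, {\em Potential Analysis}, Vol. 41, (2014), pp. 1033--1063.

\bibitem{Beb} M. Bebendorf, A note on the Poincar\'e inequality for convex domains, {\em Zeitschrift f\"ur Analysis und ihre Anwendungen}, Vol. 22, (2003), pp. 751--756.

\bibitem{BHN} H. Berestycki, F. Hamel and N. Nadirashvili, Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena, {\em Communications in Mathematical Physics}, Vol. 253, (2005), pp. 451--480.

\bibitem{BJM} M. Bonnefont, A. Joulin and Y. Ma, Spectral gap for spherically symmetric log-concave probability measures, and beyond, {\em Journal of Functional Analysis}, Vol. 270, (2016), pp. 2456--2482.

\bibitem{CW} M.-F. Chen and F.-Y. Wang, Estimation of spectral gap for elliptic operators, {\em Transactions of the American Mathematical Society}, Vol. 349, (1997), pp. 1239--1267.

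\bibitem{CCW} M. Colombo, M. Coti Zelati and K. Widmayer, Mixing and diffusion for rough shear flows, {\em arXiv:2009.12268}, 2020.

\bibitem{CKRZ} P. Constantin, A. Kiselev, L. Ryzhik and A. Zlato\v s, Diffusion and mixing in fluid flow, {\em Annals of Mathematics}, Vol. 168, (2008), pp. 643--674.

\bibitem{DLP} A.B. Duncan, T. Leli\`evre and G.A. Pavliotis, Variance reduction using nonreversible Langevin samplers, {\em Journal of Statistical Physics}, Vol. 163, (2016), pp. 457--491.

\bibitem{EK} S.N. Ethier and T.G. Kurtz, {\em Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FLLX} Y. Feng, L. Li, J.-G. Liu and X. Xu, Accelerating sampling via asymptotic relaxation enhancing flows, {\em arXiv:2604.23981}, 2026.

\bibitem{FHPS} B. Franke, C.-R. Hwang, H.-M. Pai and S.-J. Sheu, The behavior of the spectral gap under growing drift, {\em Transactions of the American Mathematical Society}, Vol. 362, (2010), pp. 1325--1350.

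\bibitem{FWeber} M.I. Freidlin and M. Weber, Random perturbations of dynamical systems and diffusion processes with conservation laws, {\em Probability Theory and Related Fields}, Vol. 128, (2004), pp. 441--466.

\bibitem{FW} M.I. Freidlin and A.D. Wentzell, Random perturbations of Hamiltonian systems, {\em Memoirs of the American Mathematical Society}, Vol. 109, No. 523, 1994.

\bibitem{HP} M. Hairer and N.S. Pillai, Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, {\em Annals of Probability}, Vol. 41, (2013), pp. 2544--2598.

\bibitem{HMS93} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Accelerating Gaussian diffusions, {\em Annals of Applied Probability}, Vol. 3, (1993), pp. 897--913.

\bibitem{HMS05} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Accelerating diffusions, {\em Annals of Applied Probability}, Vol. 15, (2005), pp. 1433--1444.

\bibitem{HNW} C.-R. Hwang, R. Normand and S.-J. Wu, Variance reduction for diffusions, {\em Stochastic Processes and their Applications}, Vol. 125, (2015), pp. 3522--3540.

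\bibitem{LNP} T. Leli\`evre, F. Nier and G.A. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, {\em Journal of Statistical Physics}, Vol. 152, (2013), pp. 237--274.

\bibitem{PW} L.E. Payne and H.F. Weinberger, An optimal Poincar\'e inequality for convex domains, {\em Archive for Rational Mechanics and Analysis}, Vol. 5, (1960), pp. 286--292.

\bibitem{RS1} L. Rey-Bellet and K. Spiliopoulos, Irreversible Langevin samplers and variance reduction: a large deviations approach, {\em Nonlinearity}, Vol. 28, (2015), pp. 2081--2103.

\bibitem{RS2} L. Rey-Bellet and K. Spiliopoulos, Variance reduction for irreversible Langevin samplers and diffusion on graphs, {\em Electronic Communications in Probability}, Vol. 20, (2015); arXiv:1410.0255.

\bibitem{SW} A.-S. Sznitman and K. Widmayer, On large drift enhancement for the relaxation time of averages, {\em arXiv:2610.12425}, 2026.

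\bibitem{Ver} A.Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, {\em Mathematics of the USSR-Sbornik}, Vol. 39, (1981), pp. 387--403.

\bibitem{Wei} D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, {\em Science China Mathematics}, Vol. 64, (2021), pp. 507--518.

\bibitem{ZMSZ} Q.J. Zhu, Y. Marzouk, K. Spiliopoulos and B. Zhang, Optimizing irreversible perturbations of the unadjusted Langevin algorithm, {\em arXiv:2606.05324}, 2026.

\end{thebibliography}
\end{document}
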